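\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\DualFL}{\texttt{DualFL}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Cost of Linear Tilts: Tight Complexity of Duality-based Federated Learning with Client Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to universal constants, how many local solves a federated learning algorithm needs when each client minimizes its cost function plus a linear term, as in \DualFL{}.
The algorithm may be randomized and may sample clients in any way.
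For $N$ clients, a large condition number $\kappa$, and a small target error $\epsilon$, the answer is $N\sqrt{\kappa}\log(1/\epsilon)$, although $\mathcal{O}((N+\sqrt{N\kappa})\log(1/\epsilon))$ gradient evaluations suffice.
For nonsmooth strongly convex problems, it is $\min\{N,1/\epsilon\}/\sqrt{\epsilon}$.
Thus, at high accuracy, client sampling cannot improve on \DualFL{}, and an exact local solve is a weaker oracle than a single gradient.
We also prove that raising the curvature of the local problems by a factor $\Lambda \lesssim N$ saves a factor of exactly $\sqrt{\Lambda}$, until the complexity of unrestricted proximal methods is reached.
The results extend to inexact local solves in the nonsmooth regime and to general convex cost functions.
\end{abstract}

\section{Introduction}
\label{Sec:Introduction}
This paper concerns the limits of duality-based training algorithms for \emph{federated learning}~\cite{MMRHA}.
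In such an algorithm, a client receives a vector $y$, minimizes the tilted cost function $f_j-\ip{y}{\cdot}$, and reports the minimizer.
The tilts are adjusted until the clients agree.
This principle underlies optimal algorithms for networks~\cite{SBBLM}, federated dual coordinate descent~\cite{FFF}, and the algorithm \DualFL{} of Park and Xu~\cite{PX}.

\DualFL{} reaches a squared solution error $\epsilon$ in $\mathcal{O}(\sqrt{\kappa}\log(1/\epsilon))$ rounds for problems with condition number $\kappa$, and in $\mathcal{O}(1/\sqrt{\epsilon})$ rounds for nonsmooth strongly convex problems.
All $N$ clients work in every round, and client sampling is left as a direction for further research~\cite[Section~8.1]{PX}.
There is good reason to expect a large gain from it.
With gradient and proximal oracles, randomization reduces the factor $N$ in the leading term of the total cost to $\sqrt{N}$, and this is optimal~\cite{AZ,WS}.
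The same gain is available in federated learning~\cite{GMR}.
For algorithms built on tilted problems, the best lower bounds known to us also have the factor $\sqrt{N}$, while the algorithms pay $N$.

In this paper, we close this gap by showing that the factor $N$ is necessary.
The key idea is to let half of the clients pin the solution near a known subspace.
What remains of the solution is then determined by gradients of the other clients, and each of these gradients is expensive to recover from tilted problems.
Together with matching algorithms, this gives the following results.
\begin{itemize}
\item At high accuracy, \DualFL{} with full participation uses the optimal number of local solves among all randomized algorithms based on its local problem.
\item For nonsmooth strongly convex problems with many clients, the optimal number of solves is of order $\epsilon^{-3/2}$. The hard problems can be solved with $\mathcal{O}(\epsilon^{-1})$ stochastic gradients.
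\item A proximal term that multiplies the local curvature by $\Lambda$ saves a factor $\sqrt{\Lambda}$ and no more. Curvature of order $N$ is therefore necessary and sufficient for the $\sqrt{N}$ gain.
\item In the nonsmooth regime, we obtain the joint dependence on $N$, $\Lambda$, $\epsilon$, and the tolerance of the local solver.
\end{itemize}
All of these bounds are tight without logarithmic losses, and the lower bounds make no linear span assumption.

We proceed as follows.
Section~\ref{Sec:Problem} fixes the model, and Section~\ref{Sec:Main} states the results.
Section~\ref{Sec:Non_strong} removes strong convexity.
Section~\ref{Sec:Comparison} relates the results and techniques to earlier work.
The proofs for Section~\ref{Sec:Main} are in Section~\ref{Sec:Math}, and Section~\ref{Sec:Conclusion} describes what remains open.

\section{Problem description}
\label{Sec:Problem}
Let $\Omega=\mathbb{R}^d$ and $N\geq2$.
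We consider
\begin{equation}
\label{FL}
\min_{\theta\in\Omega}\Big\{E(\theta):=\frac1N\sum_{j=1}^N f_j(\theta)\Big\},
\qquad f_j=g_j+\frac12\|\cdot\|^2,
\end{equation}
where each $g_j\colon\Omega\to\mathbb{R}$ is convex.
Let $\theta^*$ be the solution.
A \emph{dual solution} is a family $\xi_j^*\in\partial g_j(\theta^*)$ with $\frac1N\sum_j\xi_j^*=-\theta^*$.
We denote by $\mathcal{F}_\kappa$ the class of problems in which every $\nabla f_j$ is $\kappa$-Lipschitz and some dual solution satisfies
\begin{equation}
\label{normalization}
\frac1N\sum_{j=1}^N\|\xi_j^*\|^2\leq1 .
\end{equation}
For $\kappa=\infty$, no differentiability is required.
The left side of~\eqref{normalization} is the quantity that governs the convergence of \DualFL{}, and~\eqref{normalization} holds whenever the $g_j$ are $1$-Lipschitz.
A problem with strong convexity parameter $\mu$ and bound $R^2$ in~\eqref{normalization} is brought to this form by passing to $\mu R^{-2}f_j(R\,\cdot/\mu)$.

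An algorithm learns about the problem through \emph{calls} $(j,y,\lambda)$, where $y\in\Omega$ and $0<\lambda\leq\Lambda$.
The $j$th client answers with an approximate solution of
\begin{equation}
\label{local}
\min_{\theta\in\Omega}\Big\{g_j(\theta)+\frac\lambda2\|\theta\|^2-\ip{y}{\theta}\Big\}.
\end{equation}
For $\lambda=1$, this is the local problem of \DualFL{}; a larger $\lambda$ adds a proximal term.
We use the stopping criterion of~\cite[Section~3.1]{PX}.
A \emph{local solver with tolerance} $\delta\geq0$ may return any $\theta$ whose primal-dual gap satisfies
\begin{equation}
\label{gap}
g_j(\theta)+g_j^*(\xi)-\ip{\xi}{\theta}\leq\delta,\qquad \xi=y-\lambda\theta,
\end{equation}
where $g_j^*$ is the convex conjugate.
Equivalently, $\xi$ is a $\delta$-subgradient of $g_j$ at $\theta$.
Such a $\theta$ minimizes~\eqref{local} up to an error $\delta$, and $\delta=0$ means an exact solve.

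An \emph{algorithm} chooses each call, its stopping time, and its output $\hat\theta$ as measurable functions of a random seed and all earlier answers.
This covers every adaptive sampling rule and every cohort size.
We define $Q_\kappa(\epsilon,\Lambda,\delta)$ as the infimum of the numbers $Q$ with the following property.
In every dimension, some algorithm achieves $\Ex\|\hat\theta-\theta^*\|^2\leq\epsilon$ with at most $Q$ calls in expectation, for every problem in $\mathcal{F}_\kappa$ and every local solver with tolerance $\delta$.

The symbols $\lesssim$, $\asymp$, and $\mathcal{O}$ hide universal constants only.
The letter $c$ denotes a small universal constant; $c=10^{-14}$ works throughout.
We write $s_+=\max\{s,0\}$, read $1/0$ as $\infty$, and set
\[
N_\epsilon=\min\{N,1/\epsilon\}.
\]

\section{Main results}
\label{Sec:Main}
We first state the two complexity theorems.
We then describe the hard problems and the algorithms from which they follow.

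\subsection{Complexity theorems}
The first theorem covers nonsmooth problems, as well as smooth problems at accuracies where smoothness does not yet help.

\begin{theorem}
\label{Thm:nonsmooth}
Suppose that $1/\epsilon\leq\kappa\leq\infty$, $1\leq\Lambda\leq\min\{N,c/\epsilon\}$, and $0\leq\delta\leq c\epsilon$.
Then
\[
Q_\kappa(\epsilon,\Lambda,\delta)\asymp N_\epsilon\left(\frac{1}{\sqrt{\Lambda\epsilon}}+\frac{\delta}{\Lambda\epsilon^2}\right).
\]
\end{theorem}

The second theorem covers the remaining accuracies for exact solves.

\begin{theorem}
\label{Thm:smooth}
Suppose that $\kappa\leq1/\epsilon$ and $1\leq\Lambda\leq\min\{N,c\kappa\}$.
Then
\[
Q_\kappa(\epsilon,\Lambda,0)\asymp N_\epsilon\sqrt{\frac{\kappa}{\Lambda}}\,
\log\left(e+\frac{1}{\epsilon\max\{N,\kappa\}}\right).
\]
In particular, $Q_\kappa(\epsilon,1,0)\asymp N\sqrt{\kappa}\log(1/\epsilon)$ if $\epsilon\leq\max\{N,\kappa\}^{-2}$.
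\end{theorem}

With exact solves, \DualFL{} makes $\mathcal{O}(N/\sqrt\epsilon)$ and $\mathcal{O}(N\sqrt\kappa\log(1/\epsilon))$ calls in the two regimes~\cite[Theorems~3.2 and~3.3]{PX}.
It is therefore optimal for $\Lambda=1$ when $\epsilon\leq1/N$ and $\epsilon\leq\max\{N,\kappa\}^{-2}$, respectively.
At these accuracies, if only $S$ clients perform one solve each per round, then the number of rounds must grow by a factor of order $N/S$.

\subsection{Hard problems}
All lower bounds in this paper come from one family of examples.

\begin{proposition}
\label{Prop:hard}
Let $1\leq m\leq N/2$ and $D\geq1$ be integers.
Let $\Lambda\geq1$, $0<\eta\leq1/(16\Lambda)$, and $0\leq\delta\leq\eta$, and set
\[
M=\max\{m,\lceil2/\eta\rceil\},\qquad \psi=\min\{\sqrt{\Lambda\eta},\,\Lambda\eta^2/\delta\}.
\]
There exist a dimension $d$, a random problem~\eqref{FL}, and a local solver with tolerance $\delta$ such that the following hold.
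\begin{itemize}
\item[\rm(a)] Each $g_j$ is $1$-Lipschitz and $(3/\eta)$-smooth, and $\|\theta^*\|^2\leq\eta$.
\item[\rm(b)] For every algorithm, the probability that it stops after at most $mD/(16\psi)$ calls with $\|\hat\theta-\theta^*\|^2\leq e^{-2D}/(1000M)$ is at most $1/4$.
\end{itemize}
\end{proposition}

\subsection{Optimal algorithms}
Let $\Lambda\geq1$.
A \emph{cohort} is a list of $S$ clients, possibly with repetitions, which we relabel as $1,\dots,S$.
Bold symbols denote elements of $\Omega^S$, with the inner product $\ip{\bs y}{\bs z}=\frac1S\sum_j\ip{y_j}{z_j}$.
We write $\bar y=\frac1S\sum_jy_j$ and identify $w\in\Omega$ with $(w,\dots,w)$.

Algorithm~\ref{Alg:outer} is an augmented Lagrangian method whose momentum is capped by a parameter $\bar t$.
Its subproblem is treated by Algorithm~\ref{Alg:inner}, which locates the consensus variable with $\mathcal{O}(\Lambda)$ sampled calls and then calls each member of the cohort once.

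\begin{algorithm}[ht]
\caption{Outer iteration}
\label{Alg:outer}
\begin{algorithmic}
\STATE Given a cohort, $n\geq1$, $\bar t\in[1,\infty]$, and $\bs z^{(0)}\in\Omega^S$, set $\bs x^{(0)}=\bs z^{(0)}$ and $A_0=0$.
\FOR{$k=1,\dots,n$}
\STATE $t_k=\min\{(k+1)/2,\bar t\}$, \quad $A_k=A_{k-1}+t_k$
\STATE $\bs y^{(k)}=\bs x^{(k-1)}+(\bs z^{(k-1)}-\bs x^{(k-1)})/t_k$
\STATE Obtain $(w^{(k)},\bs\theta^{(k)})$ from Algorithm~\ref{Alg:inner} with input $\bs y^{(k)}$.
\STATE $\bs z^{(k)}=\bs z^{(k-1)}-\frac{\Lambda t_k}{4}(\bs\theta^{(k)}-w^{(k)})$, \quad $\bs x^{(k)}=(A_{k-1}\bs x^{(k-1)}+t_k\bs z^{(k)})/A_k$
\ENDFOR
\STATE Return $\hat\theta=A_n^{-1}\sum_{k=1}^n t_kw^{(k)}$ and $\bs x^{(n)}$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Inner iteration with input $\bs y\in\Omega^S$}
\label{Alg:inner}
\begin{algorithmic}
\STATE \textbf{Stage 1.} Set $w_0=0$. For $i=1,\dots,\lfloor\Lambda\rfloor$, draw $j$ uniformly from the cohort and let $w_i$ be the answer to $(j,\,(i-1)w_{i-1}+y_j-\bar y,\,i)$.
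\STATE \textbf{Stage 2.} Set $w=w_{\lfloor\Lambda\rfloor}$ and $\gamma=1/(200\Lambda)$. Repeat $\lceil400/\gamma\rceil$ times: draw $j$ uniformly, let $\theta$ be the answer to $(j,y_j+\Lambda w,\Lambda)$, and replace $w$ by $w-\gamma(w+\bar y+\Lambda(w-\theta))$. Then replace $w$ by the average of the points at which these steps began.
\STATE \textbf{Stage 3.} For $1\leq j\leq S$, let $\theta_j$ be the answer to $(j,y_j+\Lambda w,\Lambda)$. Return $(w,\bs\theta)$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}
\label{Prop:upper}
Fix a cohort, let $\bs\xi^*\in\Omega^S$ be the restriction of a dual solution to it, and set
\[
\mathcal{R}=\|\bar\xi^*+\theta^*\|^2+\frac{4\|\bs z^{(0)}-\bs\xi^*\|^2}{\Lambda nt_n}+9t_n\delta .
\]
Algorithm~\ref{Alg:outer} makes $\mathcal{O}(n(S+\Lambda))$ calls and has the following properties.
\begin{itemize}
\item[\rm(a)] $\Ex\|\hat\theta-\theta^*\|^2\leq4\mathcal{R}$.
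\item[\rm(b)] If each $f_j$ is $\kappa$-smooth with $\kappa\geq\Lambda$, then $\Ex\|\bs x^{(n)}-\bs\xi^*\|^2\leq4\kappa\mathcal{R}$.
\item[\rm(c)] If the cohort lists each client once, each $g_j$ is $1$-Lipschitz, and $\bs z^{(0)}=\bs0$, then $\Ex E(\hat\theta)-E(\theta^*)\leq4/(\Lambda nt_n)+9t_n\delta$.
\end{itemize}
\end{proposition}

When $N$ is large, we also need to turn local solves into unbiased gradients.

\begin{proposition}
\label{Prop:gradient}
Let $g$ be convex and $L$-smooth, let $0<\Lambda\leq L$, and let $w,x\in\Omega$.
With an expected number $\mathcal{O}(\sqrt{L/\Lambda})$ of exact calls to $g$, one can generate a random vector $\tilde\xi$ such that
\[
\Ex\tilde\xi=\nabla g(w),\qquad \|\tilde\xi-x\|\leq3\|\nabla g(w)-x\|.
\]
\end{proposition}

\subsection{Local iteration complexity}
The analysis of \DualFL{} for nonsmooth problems asks for a final tolerance of order $\epsilon^{2+\gamma/2}/N$ with $\gamma>0$, and it charges $\mathcal{O}(1/\delta)$ local iterations for a solve with tolerance $\delta$~\cite[Theorems~3.2 and~3.4]{PX}.
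Theorem~\ref{Thm:nonsmooth} shows how far this can be improved for $\Lambda=1$ and a fixed tolerance $\delta\leq c\epsilon$.
The number of calls stays at its optimal order if and only if $\delta\lesssim\epsilon^{3/2}$.
If a call costs $1/\delta$, then the least total cost is of order $N_\epsilon/\epsilon^2$, compared with $N^2/\epsilon^{(5+\gamma)/2}$ from~\cite{PX}.
Algorithm~\ref{Alg:outer} with $\delta\asymp\epsilon^{3/2}$ attains both optima at once.

\section{Extension to non-strongly convex problems}
\label{Sec:Non_strong}
In this section, each $f_j$ is convex and $1$-Lipschitz, and $E$ has a minimizer in the unit ball.
A call returns the exact minimizer of $f_j+\frac\lambda2\|\cdot\|^2-\ip{y}{\cdot}$, where $0<\lambda\leq\Lambda$.
Let $Q^{\mathrm{cvx}}(\epsilon,\Lambda)$ be the optimal expected number of calls for the goal $\Ex E(\hat\theta)-\min E\leq\epsilon$.
\DualFL{} treats such problems by $\ell^2$-regularization~\cite[Section~4]{PX}.
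A regularization error of order $\epsilon$ corresponds to $\Lambda=\epsilon$.

\begin{theorem}
\label{Thm:convex}
Suppose that $N\geq4$ and $\epsilon\leq\Lambda\leq\min\{N\epsilon,c/\epsilon\}$.
Then
\[
Q^{\mathrm{cvx}}(\epsilon,\Lambda)\asymp\frac{\min\{N,\epsilon^{-2}\}}{\sqrt{\Lambda\epsilon}}.
\]
In particular, $Q^{\mathrm{cvx}}(\epsilon,\epsilon)\asymp\min\{N/\epsilon,\epsilon^{-3}\}$.
\end{theorem}

\begin{proof}
\emph{Lower bound.}
Apply Proposition~\ref{Prop:hard} with $N'=\lfloor N/2\rfloor$ clients, curvature bound $\Lambda/\epsilon$, and
\[
\sqrt\eta=10^6\epsilon,\qquad m=\lfloor\min\{N'/2,1/\eta\}\rfloor,\qquad D=1,\qquad\delta=0.
\]
Then $M\leq3/\eta$ and $\psi=10^6\sqrt{\Lambda\epsilon}$.
Let $h(\theta)=\frac12\|\theta\|^2$ for $\|\theta\|\leq2$ and $h(\theta)=2\|\theta\|-2$ otherwise.
Give $N'$ clients the functions $g_j(\sqrt\eta\,\cdot)/(2\sqrt\eta)$, give $N'$ clients the function $h(\sqrt\eta\,\cdot)/(2\sqrt\eta)$, and give any remaining client the zero function.
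All of these functions are $1$-Lipschitz.

The convex function $\frac1{N'}\sum_jg_j+h$ agrees with the $1$-strongly convex objective of the hard problem on the unit ball around $\theta^*$.
Hence the new objective $E$ is minimized at $\theta^*/\sqrt\eta$, which lies in the unit ball.
Since $N'/N\geq2/5$, we also have
\[
E(u)-\min E\geq\frac{1}{10\sqrt\eta}\min\{\|\sqrt\eta\,u-\theta^*\|^2,1\}.
\]
An energy error of at most $4\epsilon$ thus implies $\|\sqrt\eta\,u-\theta^*\|^2\leq4\cdot10^{-5}\eta\leq e^{-2}/(1000M)$.

A call to one of the first $N'$ clients is a call to $g_j$ with curvature $2\lambda/\sqrt\eta\leq\Lambda/\epsilon$, and the other clients hold known functions.
By Markov's inequality, an algorithm with expected cost $Q$ has energy error at most $4\epsilon$ and makes at most $4Q$ calls with probability at least $1/2$.
Proposition~\ref{Prop:hard}(b) gives $Q\geq m/(64\psi)$, as required.

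\emph{Upper bound for $N\leq\epsilon^{-2}$.}
Set $g_j=\epsilon f_j(\cdot/\epsilon)$.
The objective of~\eqref{FL} at $\theta=\epsilon u$ is then $\epsilon(E(u)+\frac\epsilon2\|u\|^2)$, and the curvature bound becomes $\Lambda/\epsilon\in[1,N]$.
Proposition~\ref{Prop:upper}(c) with $\bar t=\infty$ and $n=\lceil4/\sqrt{\Lambda\epsilon}\rceil$ minimizes this objective up to $\epsilon^2/2$ in expectation, using $\mathcal{O}(Nn)$ calls.
This gives an expected error of at most $\epsilon$ in $E$.

\emph{Upper bound for $N>\epsilon^{-2}$.}
Let $\tilde f_j=(f_j^*+\frac\epsilon2\|\cdot\|^2)^*$ be the Moreau envelope.
It is $1$-Lipschitz and $(1/\epsilon)$-smooth, and $f_j-\epsilon/2\leq\tilde f_j\leq f_j$.
An exact call to $\tilde f_j$ with curvature $\Lambda$ amounts to evaluating the proximal map of $\Lambda\tilde f_j^*$.
This takes one call to $f_j$ with curvature $\Lambda/(1+\Lambda\epsilon)$.

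Proposition~\ref{Prop:gradient}, with $x=0$ and a uniformly random $j$, therefore gives an unbiased gradient of $\frac1N\sum_j\tilde f_j$ of norm at most $3$, at expected cost $\mathcal{O}(1/\sqrt{\Lambda\epsilon})$.
After $T$ steps from the origin, the averaged stochastic gradient method on the unit ball has expected error at most $3/\sqrt T$~\cite{NJLS}.
We take $T=\lceil36/\epsilon^2\rceil$.
\end{proof}

\section{Comparison with existing algorithms and lower bounds}
\label{Sec:Comparison}
\begin{table}[ht]
\centering
\caption{Optimal numbers of exact oracle calls for randomized algorithms, with logarithmic factors omitted. The entries from~\cite{WS} refer to the energy error and assume Lipschitz continuity in the nonsmooth cases. The last column holds in the ranges of $\Lambda$ stated in the theorems.}
\label{Table}
\smallskip
\small
\begin{tabular}{lccc}
Regime & Gradient and prox~\cite{WS} & \DualFL{} local problem & Curvature $\leq\Lambda$\\
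\hline\hline
Smooth, str.\ convex, small $\epsilon$ & $N+\sqrt{N\kappa}$ & $N\sqrt\kappa$ & $N\sqrt{\kappa/\Lambda}$\\
Nonsmooth, str.\ convex & $\min\{\sqrt{N/\epsilon},\epsilon^{-1}\}$ & $\min\{N/\sqrt\epsilon,\epsilon^{-3/2}\}$ & $N_\epsilon/\sqrt{\Lambda\epsilon}$\\
General convex & $\min\{\sqrt N/\epsilon,\epsilon^{-2}\}$ & $\min\{N/\epsilon,\epsilon^{-3}\}$ & $N_{\epsilon^2}/\sqrt{\Lambda\epsilon}$
\end{tabular}
\end{table}

The closest earlier work is that of Woodworth and Srebro~\cite{WS}, whose oracle returns gradients and proximal points with arbitrary penalties.
Table~\ref{Table} compares the results.
They obtain the factor $N$ for deterministic algorithms, and they show that randomization reduces it to $\sqrt N$.
Our theorems show that this reduction requires either gradients or large penalties.
The lower bounds in~\cite{AS,SBBLM} count parallel rounds under span assumptions, so they do not determine how many clients must work.

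Fan, Fang, and Friedlander~\cite{FFF} combined tilted local problems with client sampling and acceleration, and they left open the gap between their upper and lower bounds.
Their lower bound model allows arbitrarily many first-order steps between communications, and Theorem~\ref{Thm:smooth} does not apply to that model.
It settles the question when one counts the tilted solves from which their algorithm is built.
The algorithm \texttt{5GCS}~\cite{GMR} with cohort size $S$ and exact solves uses a curvature $\lambda\asymp\sqrt{N\kappa/S}$.
Up to a logarithm, its guarantee is $N+N\kappa/\lambda$ calls, whereas Theorem~\ref{Thm:smooth} gives $N\sqrt{\kappa/\lambda}$ within its range.

For inexact solves, the sufficiency of a tolerance of order $\epsilon^{3/2}$ in accelerated dual methods is known~\cite{NN,NNT}.
Devolder, Glineur, and Nesterov~\cite{DGN,DGN2} established the trade-off between acceleration and error accumulation for inexact first-order oracles.
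Theorem~\ref{Thm:nonsmooth} adds a lower bound for the primal error under the criterion~\eqref{gap}, jointly in $N$ and $\Lambda$.

Several of our tools are borrowed.
Random frames and direct sums over orthogonal subspaces are used as in~\cite{WS}.
Smoothed maxima of shifted linear forms appear in~\cite{GN}, and geometrically decaying solutions in~\cite{Nesterov}.
The new ingredients of the construction are the clients that pin the solution and a weighted sum of running maxima, which controls all curvatures $\lambda\leq\Lambda$ at all scales.
Algorithm~\ref{Alg:outer} applies the intermediate gradient method of~\cite{DGN2} to an augmented Lagrangian.
Stage~1 of Algorithm~\ref{Alg:inner} adapts the initialization of stochastic dual coordinate ascent in~\cite{SZ}.
Proposition~\ref{Prop:gradient} uses the randomized multilevel estimator of~\cite{BG,ACJJS}.

\section{Mathematical theory}
\label{Sec:Math}
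We prove Propositions~\ref{Prop:hard}--\ref{Prop:gradient} in turn and then deduce the two complexity theorems.

\subsection{Construction of the hard problems}
We use the parameters of Proposition~\ref{Prop:hard} and set $q=\eta/3$, $K=DM$, and $\bar K=K+m$.
Form $m$ groups of $\lfloor N/(2m)\rfloor$ clients each, and call the remaining clients \emph{anchors}.
The fraction $\alpha$ of clients in one group and the fraction $\alpha_0$ of anchors satisfy
\[
\frac1{4m}\leq\alpha\leq\frac1{2m},\qquad\alpha_0=1-m\alpha\geq\frac12 .
\]

Let $\Omega$ be the orthogonal sum of fixed subspaces $V_a$ and $W_a$, $1\leq a\leq m$, each of a large dimension $d_0$.
Put $H_a=V_a\oplus W_a$ and $V=\bigoplus_aV_a$, and let $\Pi_a$ and $\Pi_V$ be the orthogonal projections onto these spaces.
Choose independent, uniformly random orthonormal frames
\[
v_{a,1},\dots,v_{a,K}\in V_a,\qquad v_{a,K+1},\dots,v_{a,\bar K}\in W_a .
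\]
Define a profile and weights by
\[
\rho_i=\frac{e^{-i/M}}{\sqrt M}\quad(i\geq0),\qquad
\omega_i=\begin{cases}2q\rho_i,&1\leq i\leq K,\\(2q+\alpha)\rho_i,&K<i\leq\bar K.\end{cases}
\]
Comparison with integrals gives $\sum_{i\geq1}\rho_i^2\leq1/2$ and $\sum_{i>k}\rho_i\leq M\rho_k$.
Since $\alpha m\leq1/2\leq qM$, it follows that
\begin{equation}
\label{tail}
\sum_{l>k}\omega_l\leq(2qM+\alpha m)\rho_k\leq\eta M\rho_k,\qquad k\geq0 .
\end{equation}
For $1\leq k\leq\bar K$, let
\[
\phi_{a,k}(\xi)=\sum_{l=1}^{\bar K}\omega_l\max_{1\leq i\leq\min\{l,k\}}\big(\rho_i-\ip{v_{a,i}}{\xi}\big)_+,
\qquad\phi_a=\phi_{a,\bar K}.
\]
A client in group $a$ has $g_j=G_a$, and an anchor has $g_j=G_0$, where
\begin{align*}
G_a(\theta)&=\max_{\xi\in H_a,\,\|\xi\|\leq1}\Big\{\ip{\xi}{\theta}-\phi_a(\xi)-\frac q2\|\xi\|^2\Big\},\\
G_0(\theta)&=\max_{\xi\in V,\,\|\xi\|\leq1}\Big\{\ip{\xi}{\theta}-\frac q2\|\xi\|^2\Big\}.
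\end{align*}
These are conjugates of $q$-strongly convex functions with domains in the unit ball.
Hence they are convex, $1$-Lipschitz, and $(3/\eta)$-smooth.

\begin{lemma}
\label{Lem:solution}
We have $\|\theta^*\|^2\leq\eta$, and $\ip{\theta^*}{v_{a,i}}=-\alpha\rho_i$ for all $a$ and all $K<i\leq\bar K$.
\end{lemma}

\begin{proof}
Define
\[
\xi_a=\sum_{i=1}^{\bar K}\rho_iv_{a,i},\qquad
\zeta=\alpha\sum_{a=1}^m\xi_a,\qquad
\xi_0=-\frac{\Pi_V\zeta}{q+\alpha_0},\qquad
\theta=-\zeta-\alpha_0\xi_0 .
\]
Then $\|\xi_a\|^2\leq1/2$ and $\|\xi_0\|\leq2\alpha\sqrt{m/2}\leq1$.
As $\Pi_V\theta=q\xi_0$, we have $\xi_0=\nabla G_0(\theta)$.
Next, $\Pi_a\theta=q\xi_a-\sum_ip_iv_{a,i}$, where
\[
p_i=\Big(q+\frac{\alpha q}{q+\alpha_0}\Big)\rho_i\quad(i\leq K),\qquad p_i=(q+\alpha)\rho_i\quad(i>K).
\]
In both cases $0\leq p_i\leq\omega_i$.
All affine functions in the definition of $\phi_a$ vanish at $\xi_a$, so $-p_lv_{a,l}$ is a subgradient of the $l$th summand there.
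Thus $\Pi_a\theta-q\xi_a\in\partial\phi_a(\xi_a)$, which means that $\xi_a=\nabla G_a(\theta)$.
Therefore $\nabla E(\theta)=\theta+\zeta+\alpha_0\xi_0=0$ and $\theta=\theta^*$.

The stated inner products follow from the definition of $\theta$.
Finally, $\|\theta^*\|^2\leq q^2+m^2\alpha^2/M\leq\eta^2/9+\eta/8\leq\eta$.
\end{proof}

\subsection{Progress of a local solve}
We now specify the local solver.
Anchors answer exactly.
For a call $(j,y,\lambda)$ to group $a$ and $1\leq k\leq\bar K$, let
\[
\xi^{[k]}=\operatorname*{arg\,min}_{\xi\in H_a,\,\|\xi\|\leq1}\Big\{\phi_{a,k}(\xi)+\frac q2\|\xi\|^2+\frac1{2\lambda}\|\xi-y\|^2\Big\},
\qquad\theta^{[k]}=\frac{y-\xi^{[k]}}{\lambda}.
\]
These vectors depend on the frames only through $v_{a,1},\dots,v_{a,k}$.
The solver returns $\theta^{[k]}$ for the least $k$, called the \emph{index} of the call, such that
\begin{equation}
\label{stop}
\phi_a(\xi^{[k]})-\phi_{a,k}(\xi^{[k]})\leq\delta .
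\end{equation}
The index exists because $k=\bar K$ satisfies~\eqref{stop}.

To verify~\eqref{gap}, let $\Phi_k$ equal $\phi_{a,k}+\frac q2\|\cdot\|^2$ on the unit ball of $H_a$ and $+\infty$ elsewhere.
Then $\Phi_k\leq\Phi_{\bar K}=G_a^*$ and $\theta^{[k]}\in\partial\Phi_k(\xi^{[k]})$, so
\[
G_a(\theta^{[k]})\leq\Phi_k^*(\theta^{[k]})=\ip{\xi^{[k]}}{\theta^{[k]}}-\Phi_k(\xi^{[k]}).
\]
The gap in~\eqref{gap} is therefore at most the left side of~\eqref{stop}.
In particular, the solver is exact when $\delta=0$.

Set $r=\lceil3M\psi\rceil$.
Since $\eta\leq\psi\leq1/4$ and $M\eta\geq2$, we have $r\leq4M\psi\leq M$.
Also set
\[
\beta=\frac14\min\Big\{\frac{\rho_{\bar K-1}-\rho_{\bar K}}{\sqrt M},\ \alpha\rho_{\bar K}\Big\}.
\]
The next lemma says that a call can uncover only $2r$ new directions, however large its tilt is.

\begin{lemma}
\label{Lem:progress}
Let $0\leq k\leq\bar K$.
Suppose that a call to group $a$ satisfies $|\ip{y}{v_{a,i}}|\leq\beta\|\Pi_ay\|$ for all $i>k$.
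Then its index is at most $k+2r$.
\end{lemma}

\begin{proof}
We may assume that $k'=k+2r<\bar K$.
We drop the subscript $a$ and write $\xi=\xi^{[k']}$.
The optimality condition, with a nonnegative multiplier for the ball constraint, reads
\[
\xi=s\Big(\Pi y+\lambda\sum_{i\leq k'}p_iv_i\Big),\qquad 0<s\leq1,\qquad-\sum_{i\leq k'}p_iv_i\in\partial\phi_{k'}(\xi).
\]
The $l$th summand of $\phi_{k'}$ contributes nonnegative amounts, of total at most $\omega_l$, to the $p_i$ with $i\leq l$.
By~\eqref{tail}, we get $\sum_ip_i\leq\eta\sqrt M$ and $\sum_{i>k}p_i\leq\eta M\rho_k$.
The first bound and $\|\xi\|\leq1$ give $s\|\Pi y\|\leq1+\Lambda\eta\sqrt M\leq2\sqrt M$.
Hence
\[
|s\ip{y}{v_i}|\leq b:=2\sqrt M\beta,\qquad i>k.
\]

Let $R_i=\rho_i-\ip{v_i}{\xi}$ and $\tau=r/M\in[3\psi,1]$.
The choice of $\beta$ ensures that $2b\leq\rho_{k'}-\rho_{k'+1}$, so
\[
R_i\leq\rho_{k'+1}+b\leq\rho_{k'}-b,\qquad i>k'.
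\]
On the other hand, some $i_0\in(k,k+r]$ has $p_{i_0}\leq\eta\rho_k/\tau$, and then
\[
R_{i_0}\geq\rho_{k+r}-b-\Lambda\eta\rho_k/\tau .
\]
Only the summands with $l>k'$ differ between $\phi$ and $\phi_{k'}$.
Each differs at $\xi$ by at most $\omega_l(\max_{i>k'}R_i-R_{i_0})_+$.
Using~\eqref{tail}, $M\rho_k^2\leq1$, and $e^{-\tau}-e^{-2\tau}\geq\tau/5$ on $[0,1]$, we obtain
\[
\phi(\xi)-\phi_{k'}(\xi)
\leq\eta M\rho_k^2\Big(\frac{\Lambda\eta}{\tau}-e^{-\tau}+e^{-2\tau}\Big)_+
\leq\eta\Big(\frac{\Lambda\eta}{\tau}-\frac\tau5\Big)_+ .
\]
If $\psi=\sqrt{\Lambda\eta}$, the right side is zero.
Otherwise it is at most $\Lambda\eta^2/(3\psi)=\delta/3$.
Thus $k'$ satisfies~\eqref{stop}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prop:hard}]
Part~(a) has been proved.
For~(b), we condition on the random seed, so that the algorithm is deterministic.
Let $T=\lfloor mD/(16\psi)\rfloor$.
The index of a call may depend on the entire frame, and we handle this dependence by a union bound.

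For each fixed $(k_1,\dots,k_T)\in\{1,\dots,\bar K\}^T$, define a \emph{virtual run} as follows.
If the $t$th call goes to group $a$, it receives the answer $\theta^{[k_t]}$, and $v_{a,1},\dots,v_{a,k_t}$ are declared revealed.
Anchors answer exactly, and the run is cut off if it attempts more than $T$ calls.

In a virtual run, each call, the choice of the vectors revealed next, and the output are functions of the vectors revealed earlier.
Conditionally on those vectors, each unrevealed $v_{a,i}$ is uniform on the unit sphere of a subspace of $H_a$ of dimension at least $d_0-\bar K$.
Let $y$ be the next tilt or the output.
The spherical cap bound~\cite[Lemma~2.2]{Ball} shows that
\begin{equation}
\label{good}
|\ip{y}{v_{a,i}}|\leq\beta\|\Pi_ay\|
\end{equation}
fails with probability at most $2\exp(-(d_0-\bar K)\beta^2/2)$.
There are at most $\bar K^T(T+1)m\bar K$ choices of a virtual run, a time, and a vector.
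We choose $d_0$ so large that, with probability at least $3/4$, inequality~\eqref{good} holds for all unrevealed vectors at all times in all virtual runs.

Assume that this event occurs and that the actual run stops after at most $T$ calls.
The actual run coincides with a virtual run, namely one given by its own indices.
By Lemma~\ref{Lem:progress}, each call reveals at most $2r\leq8M\psi$ new vectors, so at most $mK/2$ vectors are revealed in total.
At least $m/2$ groups therefore have at most $K$ revealed vectors.
It follows that at least $m^2/2$ vectors $v_{a,i}$ with $i>K$ are unrevealed.

If $\|\hat\theta\|>2$, then $\|\hat\theta-\theta^*\|>1$.
Otherwise,~\eqref{good} gives $|\ip{\hat\theta}{v_{a,i}}|\leq\alpha\rho_{\bar K}/2$ for each of these vectors, and Lemma~\ref{Lem:solution} yields
\[
\|\hat\theta-\theta^*\|^2\geq\frac{m^2}{2}\cdot\frac{\alpha^2\rho_{\bar K}^2}{4}\geq\frac{e^{-2D-2}}{128M}>\frac{e^{-2D}}{1000M}.\qedhere
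\]
\end{proof}

\begin{remark}
For $\delta=0$, the value and the gradient of $G_a$ at the answer are $\ip{\xi^{[k]}}{\theta^{[k]}}-\Phi_k(\xi^{[k]})$ and $\xi^{[k]}$, where $k$ is the index.
Both depend only on revealed vectors.
The lower bounds for exact solves thus persist if a client also reports its value and gradient at the local solution.
\end{remark}

\subsection{Analysis of the algorithms}
Fix a cohort, and let $E_S=\frac1S\sum_{j=1}^Sf_j$.
For $(w,\bs\theta)\in\Omega\times\Omega^S$, define the affine function
\[
\ell_{w,\bs\theta}(\bs y)=\ip{\bs y}{\bs\theta-w}-\frac1S\sum_{j=1}^Sg_j(\theta_j)-\frac12\|w\|^2-\frac\Lambda2\|\bs\theta-w\|^2+E_S(\theta^*),
\]
and let $\Psi=\max_{w,\bs\theta}\ell_{w,\bs\theta}$.
Taking $w=\theta_j=\theta^*$ shows that $\Psi\geq0$.
Moreover, $\Psi$ is the conjugate of a $\Lambda$-strongly convex function of $\bs u=\bs\theta-w$, so it is convex and $(1/\Lambda)$-smooth.
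We will use twice that a nonnegative $L$-smooth function $h$ satisfies $\|\nabla h\|^2\leq2Lh$.

\begin{lemma}
\label{Lem:inner}
Let $(w,\bs\theta)$ be the output of Algorithm~\ref{Alg:inner} with input $\bs y$, and let $\bs u=\bs\theta-w$.
Then
\[
\Delta:=(\Psi-\ell_{w,\bs\theta})\Big(\bs y-\frac\Lambda4\bs u\Big)-\frac\Lambda8\|\bs u\|^2
\quad\text{satisfies}\quad\Ex\Delta\leq9\delta .
\]
\end{lemma}

\begin{proof}
Let $(w^\circ,w^\circ+\bs u^\circ)$ attain the maximum that defines $\Psi(\bs y)$.
Then $\nabla\Psi(\bs y)=\bs u^\circ$, and
\begin{equation}
\label{inner_opt}
y_j-\Lambda u_j^\circ\in\partial g_j(w^\circ+u_j^\circ),\qquad w^\circ+\bar y=\Lambda\bar u^\circ .
\end{equation}
Put $\sigma=\Lambda\|\bs u^\circ\|$ and $b_j=\Lambda(u_j^\circ-\bar u^\circ)$.
The $b_j$ have mean zero and mean square at most $\sigma^2$.

\emph{Stage 1.}
Let $r_i=w_i-w^\circ$.
By~\eqref{gap}, the vector $\xi=(i-1)w_{i-1}+y_j-\bar y-iw_i$ is a $\delta$-subgradient of $g_j$ at $w_i$.
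Let $v=\xi-(y_j-\Lambda u_j^\circ)$.
From~\eqref{inner_opt}, we get
\[
ir_i+v=(i-1)r_{i-1}+b_j,\qquad\ip{v}{r_i-u_j^\circ}\geq-\delta .
\]
Consequently,
\begin{align*}
\|(i-1)r_{i-1}+b_j\|^2&\geq i^2\|r_i\|^2+2i\ip{v}{u_j^\circ}+\|v\|^2-2i\delta\\
&\geq i^2\|r_i\|^2-i^2\|u_j^\circ\|^2-2i\delta .
\end{align*}
Since $i\leq\Lambda$, taking expectations gives $i^2\Ex\|r_i\|^2\leq(i-1)^2\Ex\|r_{i-1}\|^2+2\sigma^2+2i\delta$.
Summing over $i$, we obtain
\begin{equation}
\label{stage1}
\Ex\|w_{\lfloor\Lambda\rfloor}-w^\circ\|^2\leq4\sigma^2/\Lambda+2\delta .
\end{equation}

\emph{Stage 2.}
Define
\[
F_j(w)=\frac12\|w\|^2+\ip{\bar y}{w}+\min_{\theta'}\Big\{g_j(\theta')-\ip{y_j}{\theta'}+\frac\Lambda2\|\theta'-w\|^2\Big\},\qquad F=\frac1S\sum_jF_j .
\]
Each $F_j$ is convex and $2\Lambda$-smooth, $\nabla F_j(w^\circ)=-b_j$, and $w^\circ$ minimizes $F$.
Consider one step, with answer $\theta$ and direction $p=w+\bar y+\Lambda(w-\theta)$.
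By~\eqref{gap}, the vector $\Lambda(w-\theta)$ is a $\delta$-subgradient of $g_j-\ip{y_j}{\cdot}$ at $\theta$.
Inserting the resulting affine minorant into the minimum above shows that
\[
h(w'):=F_j(w')-F_j(w)-\ip{p}{w'-w}+\delta\geq0,\qquad w'\in\Omega .
\]
Hence $\|p+b_j\|^2\leq4\Lambda h(w^\circ)$ and $\|p\|^2\leq8\Lambda h(w^\circ)+2\|b_j\|^2$.
We also have $\ip{p}{w-w^\circ}=h(w^\circ)+F_j(w)-F_j(w^\circ)-\delta$.
As $\gamma\leq1/(4\Lambda)$, it follows that
\[
\|w-\gamma p-w^\circ\|^2\leq\|w-w^\circ\|^2-2\gamma\big(F_j(w)-F_j(w^\circ)-\delta\big)+2\gamma^2\|b_j\|^2 .
\]
We take expectations, sum over the $\lceil400/\gamma\rceil$ steps, and use~\eqref{stage1}.
The averaged point $w$ then satisfies
\[
\Ex F(w)-F(w^\circ)\leq\frac{4\sigma^2/\Lambda+2\delta}{800}+\gamma\sigma^2+\delta\leq\frac{\sigma^2}{100\Lambda}+2\delta .
\]

\emph{Stage 3.}
Let $\mathcal{E}=(\Psi-\ell_{w,\bs\theta})(\bs y)$.
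Each $\theta_j$ attains the minimum in $F_j(w)$ up to $\delta$, so $\mathcal{E}\leq F(w)-F(w^\circ)+\delta$.
Thus $\Ex\mathcal{E}\leq\sigma^2/(100\Lambda)+3\delta$.

The function $\Psi-\ell_{w,\bs\theta}$ is nonnegative and $(1/\Lambda)$-smooth, with gradient $\bs u^\circ-\bs u$ at $\bs y$.
Therefore $\|\bs u^\circ-\bs u\|^2\leq2\mathcal{E}/\Lambda$, and the value of this function at any $\bs y'$ is at most $2\mathcal{E}+\|\bs y'-\bs y\|^2/\Lambda$.
Using $\|\bs u\|^2\geq\frac12\|\bs u^\circ\|^2-\|\bs u^\circ-\bs u\|^2$, we conclude that
\[
\Delta\leq2\mathcal{E}-\frac\Lambda{16}\|\bs u\|^2\leq3\mathcal{E}-\frac{\sigma^2}{32\Lambda}.
\]
Taking expectations proves the claim, because $3/100<1/32$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prop:upper}]
The number of calls is clear from the algorithms.
Since $t_1=1$ and $1\leq t_k\leq t_{k-1}+1/2$ for $k\geq2$, induction gives $t_k^2\leq A_k$.
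Also $t_k\geq kt_n/n$, so $A_n\geq nt_n/2$.

Let $\ell_k$, $\bs u_k$, and $\Delta_k$ be the objects of Lemma~\ref{Lem:inner} at iteration $k$, and let $\bs y^+=\bs y^{(k)}-\frac\Lambda4\bs u_k$.
Then
\[
t_k^2\bs y^+=(t_k^2-t_k)\bs x^{(k-1)}+t_k\bs z^{(k)},\qquad
A_k\bs x^{(k)}=(A_k-t_k^2)\bs x^{(k-1)}+t_k^2\bs y^+ .
\]
The convexity of $\Psi$ and the inequality $\ell_k\leq\Psi$ give
\[
A_k\Psi(\bs x^{(k)})\leq A_{k-1}\Psi(\bs x^{(k-1)})+t_k\ell_k(\bs z^{(k)})+\frac{\Lambda t_k^2}{8}\|\bs u_k\|^2+t_k^2\Delta_k .
\]
For every $\bs\xi\in\Omega^S$, the update of $\bs z^{(k)}$ gives
\[
t_k\ell_k(\bs z^{(k)})+\frac{\Lambda t_k^2}{8}\|\bs u_k\|^2
=t_k\ell_k(\bs\xi)+\frac2\Lambda\big(\|\bs z^{(k-1)}-\bs\xi\|^2-\|\bs z^{(k)}-\bs\xi\|^2\big).
\]
Let $\hat\ell$ be $\ell_{w,\bs\theta}$ at the weighted average $A_n^{-1}\sum_kt_k(w^{(k)},\bs\theta^{(k)})$, whose first component is $\hat\theta$.
We sum over $k$ and use the concavity of $\ell_{w,\bs\theta}(\bs\xi)$ in $(w,\bs\theta)$.
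This yields, simultaneously for all $\bs\xi$,
\begin{equation}
\label{master}
\Psi(\bs x^{(n)})-\hat\ell(\bs\xi)\leq\frac{4\|\bs z^{(0)}-\bs\xi\|^2}{\Lambda nt_n}+\frac1{A_n}\sum_{k=1}^nt_k^2\Delta_k .
\end{equation}
By Lemma~\ref{Lem:inner}, the last term has expectation at most $9t_n\delta$.

Since $\xi_j^*\in\partial g_j(\theta^*)$, we have
\[
\hat\ell(\bs\xi^*)\leq\ip{\bar\xi^*+\theta^*}{\theta^*-\hat\theta}-\frac12\|\hat\theta-\theta^*\|^2
\leq\|\bar\xi^*+\theta^*\|^2-\frac14\|\hat\theta-\theta^*\|^2 .
\]
Hence $\Ex[\Psi(\bs x^{(n)})+\frac14\|\hat\theta-\theta^*\|^2]\leq\mathcal{R}$, which proves~(a).
Under the assumptions of~(b), the choice $w=\theta^*$ in the definition of $\Psi$ gives
\[
\Psi(\bs y)\geq\max_{\bs u}\big\{\ip{\bs y-\bs\xi^*}{\bs u}-\kappa\|\bs u\|^2\big\}=\frac{\|\bs y-\bs\xi^*\|^2}{4\kappa},
\]
which proves~(b).
For~(c), we take $\xi_j\in\partial g_j(\hat\theta)$ in~\eqref{master}.
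Then $\|\bs\xi\|\leq1$ and $\hat\ell(\bs\xi)\leq E(\theta^*)-E(\hat\theta)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prop:gradient}]
The vector $\nabla g(w)$ minimizes the $(1/L)$-strongly convex function $g^*-\ip{\cdot}{w}$.
If $\theta$ is the exact answer for the tilt $y$ and the curvature $\Lambda$, then $y-\Lambda\theta$ is the proximal point of $\Lambda g^*$ at $y$.
We can thus run \texttt{FISTA} with step size $\Lambda$ at one call per step.
After $n$ steps, its energy error is at most $2/(\Lambda n^2)$ times the initial squared distance to the minimizer~\cite[Theorem~10.34]{Beck}.
So $\lceil4\sqrt{L/\Lambda}\rceil$ steps halve the distance.

Restarting from $\xi^{(0)}=x$ gives points with $\|\xi^{(l)}-\nabla g(w)\|\leq2^{-l}\|x-\nabla g(w)\|$.
Draw $l\geq1$ with probability $2^{-l}$ and return
\[
\tilde\xi=x+2^l(\xi^{(l)}-\xi^{(l-1)}).
\]
The expectation telescopes to $\nabla g(w)$, the norm bound follows from the triangle inequality, and $\Ex l=2$.
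\end{proof}

\subsection{Proofs of Theorems~\ref{Thm:nonsmooth} and~\ref{Thm:smooth}}
It remains to choose the parameters.

\begin{proof}[Proof of the lower bounds]
In Proposition~\ref{Prop:hard}, take
\[
\eta=\max\Big\{\frac4\kappa,10^5\epsilon\Big\},\qquad
m=\Big\lfloor\min\Big\{\frac N2,\frac{10^{-5}}{\epsilon}\Big\}\Big\rfloor,\qquad
D=\Big\lfloor\frac12\log\frac1{4000M\epsilon}\Big\rfloor .
\]
The assumptions of either theorem give $\Lambda\eta\leq1/16$, $\delta\leq\eta$, and $1\leq m\asymp N_\epsilon$.
Since $M\leq\max\{m,3/\eta\}$, we have $4000M\epsilon\leq0.12<e^{-2}$, so $D\geq1$.
The hard problems belong to $\mathcal{F}_\kappa$ because $1+3/\eta\leq\kappa$.

Consider an algorithm with expected error at most $\epsilon$ and expected cost at most $Q$.
With probability at least $1/2$, it makes at most $4Q$ calls and has error at most $4\epsilon\leq e^{-2D}/(1000M)$.
Proposition~\ref{Prop:hard}(b) therefore implies
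\[
Q\geq\frac{mD}{64\psi}.
\]
If $\kappa\geq1/\epsilon$, then $\eta=10^5\epsilon$, and this is the lower bound of Theorem~\ref{Thm:nonsmooth}.
If $\kappa\leq1/\epsilon$, then $\psi\lesssim\sqrt{\Lambda/\kappa}$ and $M\leq\max\{N,\kappa\}$.
Together with $D\geq1$, the latter inequality gives $D\gtrsim\log(e+1/(\epsilon\max\{N,\kappa\}))$.
This is the lower bound of Theorem~\ref{Thm:smooth}.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{Thm:nonsmooth}]
Let $\epsilon'=\epsilon/56$.
If $N\leq1/\epsilon'$, take all clients as the cohort.
Otherwise, draw $S=\lceil1/\epsilon'\rceil$ clients independently and uniformly.
In both cases,~\eqref{normalization} gives $\Ex\|\bar\xi^*+\theta^*\|^2\leq\epsilon'$ and $\Ex\|\bs\xi^*\|^2\leq1$, and we have $\Lambda\leq S\lesssim N_\epsilon$.
Run Algorithm~\ref{Alg:outer} with
\[
\bs z^{(0)}=\bs0,\qquad\bar t=\frac{\epsilon'}{\delta},\qquad
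n=\Big\lceil\frac{2}{\sqrt{\Lambda\epsilon'}}+\frac{\delta}{\Lambda(\epsilon')^2}\Big\rceil .
\]
Then $\Lambda nt_n\geq1/\epsilon'$ and $t_n\delta\leq\epsilon'$, so $\Ex\mathcal{R}\leq14\epsilon'$.
Proposition~\ref{Prop:upper}(a) completes the proof.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{Thm:smooth}]
Let $\chi=\epsilon\max\{N_\epsilon,\kappa\}\leq1$.
We first find $\bs x\in\Omega^N$ and $w\in\Omega$ such that
\begin{equation}
\label{warm}
\Ex\|\bs x-\bs\xi^*\|^2\leq\chi,\qquad\Ex\|w-\theta^*\|^2\leq\chi/\kappa .
\end{equation}
If $N\leq1/\epsilon$, run Algorithm~\ref{Alg:outer} on all clients with $\bar t=\infty$ and $n=\lceil12\sqrt{\kappa/\Lambda}\rceil$.
Then $\mathcal{R}\leq\|\bs z^{(0)}-\bs\xi^*\|^2/(16\kappa)$.
Start from $\bs0$ and restart each time from $\bs x^{(n)}$.
By Proposition~\ref{Prop:upper}(a) and~(b), the outputs of run number $1+\lfloor\log_4(1/\chi)\rfloor$ satisfy~\eqref{warm}.

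If $N>1/\epsilon$, then $\chi=1$.
We take $\bs x=\bs0$ and obtain $w$ from Theorem~\ref{Thm:nonsmooth} with accuracy $1/\kappa$, using $\mathcal{O}(\kappa\sqrt{\kappa/\Lambda})$ calls.
In both cases the cost is within the claimed bound.
If $N_\epsilon\leq\kappa$, then $\chi/\kappa=\epsilon$ and we are done.

Suppose now that $N_\epsilon>\kappa$, so that $\chi=\epsilon N_\epsilon$.
Put $i_0=\lceil38\kappa\rceil$ and $w_{i_0}=w$.
For $i\geq i_0$, draw $j$ uniformly, obtain $\tilde\xi$ from Proposition~\ref{Prop:gradient} applied to $(g_j,w_i,x_j)$, and set
\[
w_{i+1}=w_i-\frac2i\,p,\qquad p=w_i+\bar x+\tilde\xi-x_j .
\]
Conditionally on the past, $p$ has mean $\nabla E(w_i)$.
Write $\mathcal{D}_i=E(w_i)-E(\theta^*)$.
By smoothness and convexity, both $\|\nabla E(w_i)\|^2$ and $\frac1N\sum_j\|\nabla g_j(w_i)-\xi_j^*\|^2$ are at most $2\kappa\mathcal{D}_i$.
The conditional second moment of $p$ is therefore at most
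\[
\|\nabla E(w_i)\|^2+\frac9N\sum_{j=1}^N\|\nabla g_j(w_i)-x_j\|^2\leq38\kappa\mathcal{D}_i+18\|\bs x-\bs\xi^*\|^2 .
\]
Strong convexity gives $\ip{\nabla E(w_i)}{w_i-\theta^*}\geq\mathcal{D}_i+\frac12\|w_i-\theta^*\|^2$.
Since $2/i\leq1/(19\kappa)$, the terms with $\mathcal{D}_i$ have a nonpositive sum, and we obtain
\[
\Ex\|w_{i+1}-\theta^*\|^2\leq\Big(1-\frac2i\Big)\Ex\|w_i-\theta^*\|^2+\frac{72\chi}{i^2}.
\]
By~\eqref{warm} and induction, $\Ex\|w_i-\theta^*\|^2\leq72\chi/i$ for all $i\geq i_0$.
At $i=\lceil72N_\epsilon\rceil$, the error is at most $\epsilon$.
This last phase uses $\mathcal{O}(N_\epsilon\sqrt{\kappa/\Lambda})$ calls in expectation.
\end{proof}

\section{Conclusion}
\label{Sec:Conclusion}
We determined the number of local solves that federated learning requires when the curvature of the local problems is bounded.
At high accuracy, no sampling rule improves the total cost of \DualFL{} by more than a constant factor while keeping its local problem.
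An improvement requires a different local problem, and multiplying the curvature by $\Lambda$ gains exactly a factor $\sqrt\Lambda$ in the ranges considered.

\subsection{Limitations and future works}
The lower bounds are dimension-free worst-case statements, and the hard problems have high dimension.
They count local solves.
They bound communication for algorithms that perform one solve per participating client and round, but not for clients that perform many solves in a round or send other information.
For $\delta>0$, they concern the worst solver that meets the stopping criterion.
Our algorithms use the problem parameters, and we made no attempt to optimize constants.

Two cases remain open.
We have not determined the optimal dependence on $\delta$ when $\kappa<1/\epsilon$, or in the general convex regime.
The trade-off between tolerance and curvature for $\Lambda>N$ is also not covered by our upper bounds.

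\end{document}
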